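# Gradient Coding for Adam with Heterogeneous Stragglers: Sharp Limits on Error and Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Choi showed that a gradient code with almost no data replication attains normalized residual error $1/\Delta$, where $\Delta=\sum_i(1-p_i)/p_i$ and $p_i$ is the straggler probability of worker $i$. For Adam, they proposed decoding two estimates, one for each moment. We determine how accurate these two tracks can be if Adam is to converge on every smooth loss with bounded gradients. We consider memoryless linear decoders and fixed Adam hyperparameters with $\epsilon>0$. Suppose that the number of workers grows, the computation load tends to one, and the $p_i$ stay away from $0$, from $1$, and from $1/2$ on its upper side. Then the errors $V,V'$ of the two tracks satisfy
$$\frac1V+\frac1{V'}\le(1+o(1))\max\Big\{\Delta,\ \sum_{i:\,p_i\le1/2}\frac1{p_i}\Big\},$$
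even for biased, randomized and straggler-dependent decoders. Two explicit randomized schemes attain the two terms. We also quantify the replication that simpler decoders need. With one track and a common probability $p$, the error can vanish in large systems exactly from load $\lceil\ln2/\ln(1/p)\rceil$ onward. With one fixed unbiased decoding vector and generic $p_i$, error $1/\Delta$ requires full replication.

## 1 Introduction

In distributed learning, a master node updates a model using gradients computed by many workers. Workers that miss the deadline, called *stragglers*, leave it with incomplete information. *Gradient coding* [2] protects the update by replicating data and letting each worker send a linear combination of its gradients.

Exact recovery needs heavy replication, which led to *approximate gradient coding*. Its constructions use expanders [3], sparse random graphs [4], pairwise balanced assignments [5], and decoders that adapt to the straggler pattern [6]. Song and Choi [1] considered unequal straggler probabilities. Among unbiased codes with a fixed decoding vector, they found the optimal error $1/\Delta$ at load $1+(k-1)/n$, for $k$ workers and $n$ data partitions. They concluded that gradient descent needs only minimal replication, and later extended the design to quantized messages [7].

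Large models, however, are commonly trained with Adam [8], which divides an average of gradients by the root of an average of squared gradients. Decoding noise inflates this denominator. Song and Choi therefore proposed *two-track decoding*, with one decoding vector per moment, and asked for an analysis of gradient codes compatible with such optimizers [1, Appendix C.4.2].

Unbiased gradients do not guarantee that Adam converges [9, 10]. Dereich and Jentzen [11] described its limit points through a mean vector field. For quadratic losses with two-point data, Dereich et al. [12] proved that it finds the minimizer exactly when the data are symmetric. AdaShift [13] and ADOPT [14] alter the optimizer to decorrelate its numerator and denominator. In these works the noise is given. In gradient coding it can be designed, subject to one constraint: a partition whose holders all straggle receives weight zero.

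We determine what this constraint costs. The two remedies that we use, symmetry and decorrelation, come from the works above. Our main contribution is a converse: at load near one, and under the assumptions in the abstract, no decoder asymptotically beats the better of the two. In particular, when $1/2+\eta\le p_i\le1-\eta$ for all workers, the tracks must share the precision $\Delta$ that gradient descent receives in full. We also show that the two-track decoder of [1] is a rescaled one-track decoder, and that such decoders can need much more replication. To our knowledge, no lower bounds of this kind were known.

## 2 Preliminaries

### 2.1 Distributed Adam with Gradient Coding

The master minimizes $L=\sum_{j=1}^nL_j$ over $\beta\in\mathbb R^l$, where $L_j$ is the loss of partition $j$. Write $g_j=\nabla L_j$ and $g=\sum_jg_j$. Fix $C,\mu>0$.

**Assumption 1.** Each $g_j$ is $\mu$-Lipschitz and satisfies $\|g_j\|_2^2\le C$, and $L$ is bounded below.

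In each iteration, worker $i$ straggles independently with probability $p_i\in(0,1)$. Let $\mathbb I_i$ indicate that it responds. We order the workers so that $p_1\le\dots\le p_k$, and set
$$\delta_i=\frac{p_i}{1-p_i},\qquad\Delta=\sum_{i=1}^k\delta_i^{-1}.$$

Worker $i$ sends $f_i=\sum_ja_{i,j}g_j$, and *holds* partition $j$ if $a_{i,j}\ne0$. Every partition has at least one holder, and is *private* if it has exactly one. The *computation load* $d$ is the average number of holders.

The master chooses decoding vectors $w,v\in\mathbb R^k$ by any bounded rule that depends on the current straggler pattern and on fresh randomness. The rule is the same in every iteration. It forms the two tracks
$$\hat g=\sum_i\mathbb I_iw_if_i=\sum_jc_jg_j,\qquad\check g=\sum_i\mathbb I_iv_if_i=\sum_jc'_jg_j,$$
where $c_j=\sum_i\mathbb I_iw_ia_{i,j}$ and $c'_j=\sum_i\mathbb I_iv_ia_{i,j}$. Let $\bar c,\bar c'$ be the averages of the entries of $c,c'$. A code is

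- *fixed* if $w$ and $v$ are constant;
- *one-track* if $v=\lambda w$ for a constant $\lambda>0$;
- *unbiased* if $\mathbb Ec=\mathbf 1$.

Its normalized residual errors are
$$V=\sup_{\|g_j\|_2^2\le C}\frac{\mathbb E\|\hat g-g\|_2^2}{n^2C},\qquad V'=\sup_{\|g_j\|_2^2\le C}\frac{\mathbb E\|\check g-g\|_2^2}{n^2C}.$$

Fix any $\rho_1,\rho_2\in[0,1)$ and $\epsilon>0$. Put $\kappa_r=(1-\rho_1)\rho_1^r$ and $\nu_r=(1-\rho_2)\rho_2^r$, with $0^0=1$. Adam performs the coordinatewise update
$$m_t=\frac{\sum_{r\le t}\kappa_r\hat g^{(t-r)}}{1-\rho_1^{t+1}},\qquad s_t=\frac{\sum_{r\le t}\nu_r(\check g^{(t-r)})^2}{1-\rho_2^{t+1}},\qquad\beta_{t+1}=\beta_t-\gamma\,\frac{m_t}{\epsilon+\sqrt{s_t}}.$$
For $T$ iterations we take $\gamma=T^{-1/2}$. The *error floor* of a code is
$$\mathcal E=\sup\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla L(\beta_t)\|_2^2,$$
where the supremum is over initial points and losses satisfying Assumption 1. A code is *convergent* if $\mathcal E=0$. This is the guarantee that [1, Theorem 3] provides for gradient descent.

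### 2.2 Motivations

The optimal structure of [1] can be realized by the following *interval encoder*. Given positive $Y_i$ with sum $n$, cut $[0,n]$ into consecutive intervals of lengths $Y_i$. Let $a_{i,j}$ be the length of the overlap of the $i$th interval with $[j-1,j]$. This matrix is nonnegative, has row sums $Y_i$ and column sums $1$, and has at most $n+k-1$ nonzero entries. The choice
$$Y_i=n\delta_i^{-1}/\Delta,\qquad w_i=1/(1-p_i)\tag{1}$$
gives $V=1/\Delta$. We use nonnegative rows because the estimate $\|f_i\|_2^2\le C(\sum_ja_{i,j})^2$, which underlies [1, Lemma 1], fails for rows of mixed signs.

The second track proposed in [1] has a parameter $\Lambda>0$. Every optimally structured code satisfies $(1-p_i)w_i\sum_ja_{i,j}=Y_i$, so this track simplifies to
$$v_i=\frac{n\Lambda}{p_i(\sum_ja_{i,j})(1+\Lambda\Delta)}=\frac{\Lambda\Delta}{1+\Lambda\Delta}\,w_i.\tag{2}$$
It is therefore one-track decoding with $\gamma$ and $\epsilon$ rescaled.

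To see the difficulty with one track, take two workers with $p_1=1/2$ and $p_2=3/4$, holding gradients $1$ and $-1$. The estimate $\hat g=2\mathbb I_1-4\mathbb I_2$ has mean $g=0$. Yet for $\rho_1=\rho_2=0$ and $\epsilon=1$, the mean update direction is $\mathbb E[\hat g/(1+|\hat g|)]=1/15$. Adam drifts away from the stationary point.

## 3 Optimal Gradient Coding for Adam

Taking $v=0$ would remove this drift, but it would also remove Adam's adaptivity. We therefore ask for two accurate tracks:
$$(\mathbf P)\qquad\text{minimize }\max\{V,V'\}\quad\text{subject to}\quad\mathcal E=0,\quad d\le1+\frac{k-1}n.$$

We first turn the constraint $\mathcal E=0$ into a condition on a single iteration. For square-integrable real variables $(X,X')$ with independent copies $(X_r,X'_r)_{r\ge0}$, define the *drift*
$$D(X,X')=\mathbb E\frac M{\epsilon+N},\qquad M=\sum_{r\ge0}\kappa_rX_r,\qquad N=\Big(\sum_{r\ge0}\nu_rX_r'^2\Big)^{1/2}.\tag{3}$$
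This is the two-track form of the vector field in [11].

**Lemma 1.** *Let $h\in\mathbb R^n$ satisfy $\sum_jh_j=0$ and $\|h\|_\infty\le\sqrt C/2$. If $\langle c,h\rangle$, $\bar c$ and $\bar c'$ have $L^2$ norm at most $K$, then*
$$\mathcal E\ge D(\langle c,h\rangle,\langle c',h\rangle)^2/K',$$
*where $K'$ depends only on $K,C,\mu,\rho_1,\rho_2,\epsilon$. The bound is witnessed by convex losses in one dimension.*

See Appendix B.1 for the proof.

**Lemma 2.** *If $D(zX,zX')=0$ for all sufficiently small $z>0$, then $\mathbb E\big[X\,\big|\,|X'|\big]=0$.*

See Appendix B.2 for the proof. For $X'=X$, the conclusion says that $X$ has a symmetric law. Unlike [12], the lemma covers arbitrary square-integrable laws, but it uses a range of scales.

**Theorem 1.** *(a) Every convergent code satisfies*
$$\mathbb E\big[\langle c,h\rangle\,\big|\,|\langle c',h\rangle|\big]=0\quad\text{whenever }\textstyle\sum_jh_j=0.\tag{4}$$
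*(b) Suppose that either*

1. *$\mathbb E[c\mid c']=\mathbf 1$, or*
2. *the code is one-track, satisfies (4), and has $\bar c\ge0$ almost surely and $\mathbb E\bar c>0$.*

*Then, under Assumption 1, $\frac1T\sum_{t<T}\mathbb E\|\nabla L(\beta_t)\|_2^2=O(\log T/\sqrt T)$. The constant may depend on everything except $T$.*

See Appendix B.3 for the proof.

### 3.1 Optimal Trade-off Between the Two Tracks

Our main result is stated in terms of
$$\Gamma=\max\Big\{\Delta,\ \sum_{i:\,p_i\le1/2}p_i^{-1}\Big\}.$$

**Theorem 2.** *Fix $\eta\in(0,1/4]$. Consider a sequence of systems with $k\to\infty$, arbitrary $n$, and all $p_i\in[\eta,\tfrac12]\cup[\tfrac12+\eta,1-\eta]$. Every sequence of codes with $d\to1$ and $\mathcal E\to0$ satisfies*
$$\frac1V+\frac1{V'}\le(1+o(1))\,\Gamma.$$

See Appendix B.4 for the proof. Neither track is assumed to be unbiased.

The two terms of $\Gamma$ arise because condition (4) ignores the sign of the second track, so that errors of opposite signs can cancel. Suppose, however, that a code relies on many workers with $p_i>1/2$. Most of them are missing in a typical iteration, and their common weight zero reveals the sign. The two tracks must then be asymptotically uncorrelated, including at the reliable workers. A code must therefore give up either this cancellation or its unreliable workers.

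### 3.2 Code Construction

We give one scheme for each term of $\Gamma$.

**Scheme S (splitting).** Use the interval encoder with the lengths in (1). Choose $\theta\in(0,1)$, and define $z_i\in(p_i,1)$ by $1/z_i=1+(1-\theta)\delta_i^{-1}$. For each message that arrives, independently set
$$(w_i,v_i)=\begin{cases}\big(\frac{z_i}{z_i-p_i},\ 0\big)&\text{with probability }\frac{z_i-p_i}{1-p_i},\\[3pt]\big(1,\ \frac1{1-z_i}\big)&\text{with probability }\frac{1-z_i}{1-p_i}.\end{cases}$$
This is a form of sample splitting. The second track cannot distinguish a missing message from one reserved for the first track.

*Example.* For $p_i=0.8$ and $\theta=1/2$, an arriving message receives weights $(10,0)$ with probability $4/9$, and $(1,9)$ otherwise.

**Scheme R (reflection).** Choose disjoint groups of workers $\mathcal G_1,\dots,\mathcal G_H$ such that $Q_\ell=\prod_{i\in\mathcal G_\ell}p_i\le1/2$. Apply the interval encoder to the groups, with lengths proportional to $1/Q_\ell$. As in fractional repetition [2], all members of a group send the same message. If some member responds, give one copy of the message weight $2$ with probability $Q_\ell/(1-Q_\ell)$, and weight $1$ otherwise. Make these choices independently across groups, and set $v=w$.

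*Example.* Four workers with $p_i=0.8$ form a group with $Q_\ell=0.4096$. Its weight is $0$ or $2$ with probability $0.4096$ each, and $1$ otherwise.

**Theorem 3.** *For every $k$ and $n$, both schemes are unbiased and convergent, with the rate in Theorem 1.*

*(a) Scheme S has $d\le1+(k-1)/n$, $\ 1/V=\theta\Delta$ and $1/V'=(1-\theta)\Delta$.*

*(b) Scheme R has $d\le(1+(H-1)/n)\max_\ell|\mathcal G_\ell|$ and $V=V'=2/\sum_\ell Q_\ell^{-1}$.*

See Appendix B.5 for the proof.

Take Scheme S with $\theta=1/2$, or Scheme R with the workers having $p_i\le1/2$ as singleton groups. The better of the two has $V=V'=2/\Gamma$. Thus, for probabilities as in Theorem 2, with $k\to\infty$ and $n/k\to\infty$,
$$\text{the optimal value of }(\mathbf P)\text{ is }\ \frac{2+o(1)}{\Gamma}.$$
If moreover all $p_i>1/2$, then varying $\theta$ traces the whole optimal trade-off curve.

For a common probability $p$, the optimum is asymptotically $2(1-p)$ times the error $1/\Delta$ of [1] when $p\le1/2$, and twice that error when $p>1/2$. The factor jumps from $1$ to $2$ at $p=1/2$.

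### 3.3 Computation Load of Simpler Decoders

Scheme S uses both two tracks and randomization. We now measure the replication needed by one-track and by fixed decoders. Let $q_j$ be the probability that all holders of partition $j$ straggle. Let $b$ be the largest number of partitions held by a worker.

**Theorem 4.** *Every convergent one-track code satisfies*
$$V\ge\max_jq_j-\tfrac12\ \ge\ p_1p_2\cdots p_{\lfloor d\rfloor}-\tfrac12.$$
*If it is unbiased and $\frac1n\sum_jq_j\ge\frac12+\eta$ for some $\eta>0$, then also*
$$1+V\ge\tfrac12\exp\big(2\eta^2n/(db)\big).$$

See Appendix B.6 for the proof.

For a common probability $p$, put $d^*=\lceil\ln2/\ln(1/p)\rceil$. At any load below $d^*$, the error is at least $p^{d^*-1}-1/2>0$, however many workers there are. At load $d^*$, Scheme R with $H=\lfloor k/d^*\rfloor$ groups has $V\le1/H$, provided that $H$ divides $n$. Hence $d^*$ is the exact threshold for vanishing error.

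**Theorem 5.** *Suppose that the $p_i$ are distinct and that $p_i+p_{i'}\ne1$ for all $i,i'$, including $i=i'$. Consider a convergent, fixed, unbiased code.*

*(a) If it is one-track, every worker that contributes to $\hat g$ holds all $n$ partitions, and $V\ge1/\sum_{i\le\lfloor d\rfloor}\delta_i^{-1}$. In particular, $V=1/\Delta$ requires $d=k$.*

*(b) If $v_i\ne0$ for every worker with a private partition, there is at most one such worker, and $d\ge2-b/n$.*

See Appendix B.7 for the proof.

By (2), part (a) applies to the two-track decoder of [1]. For these probabilities, that decoder is not convergent at any load below $k$. The hypothesis of (b) holds whenever $\mathbb Ec'$ has no zero entry. Its constant $2$ is sharp. To see this, divide the workers into two teams, let each team apply (1) to the whole dataset, and decode one track from each. The tracks are independent, so Theorem 1 gives convergence, with $d\le2+(k-2)/n$ and $1/V+1/V'=\Delta$.

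## 4 Numerical Example

The default experimental setting of [1] has straggler probabilities between about $0.82$ and $0.99$. The table evaluates our formulas for $k=100$, $n=700$ and $p_i=0.9$.

| Code | Load | $V$ | $V'$ | Convergent |
|---|---|---|---|---|
| Code (1) with $v=w$ | 1 | 0.09 | 0.09 | no, by Theorem 4 |
| Any convergent one-track code | $<2$ | $\ge0.4$ | – | yes |
| The same, unbiased and with $b=7$ | 1 | $>10^{13}$ | – | yes |
| Scheme S, $\theta=0.5$ | 1 | 0.18 | 0.18 | yes |
| Scheme S, $\theta=0.9$ | 1 | 0.10 | 0.90 | yes |
| Scheme R, groups of seven | 7 | 0.068 | 0.068 | yes |

Scheme S uses the same messages as the first row. Only the master's rule changes.

## 5 Conclusions

We determined the asymptotically optimal error of memoryless linear gradient codes for Adam at load near one, for the straggler probabilities in Theorem 2. Minimal replication remains sufficient when the master splits the messages at random between two tracks. One-track decoders can need substantially more, and fixed one-track decoders generically need full replication to retain the error of [1].

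## Appendix A: Limitations

The lower bounds concern fixed $\rho_1,\rho_2$ and $\epsilon>0$. They do not cover $\epsilon=0$, schedules with $\rho_2\to1$, decoders that reuse earlier messages, or modified optimizers such as [13, 14].

Theorem 2 implies that codes exceeding its bound by a constant factor have an error floor bounded away from zero, uniformly in large $k$. The proof uses compactness and gives no value for this floor. The upper bounds in [12] suggest that it can be small when $\rho_2$ is close to one. Our results are thus compatible with the favorable finite-time experiments in [1].

Like [1], our constructions require the $p_i$ to be known.

## Appendix B: Proofs

Write $u_t=m_t/(\epsilon+\sqrt{s_t})$. We repeatedly use the following inequality, valid for $y,\tilde y\ge0$:
$$\Big|\frac x{\epsilon+y}-\frac{\tilde x}{\epsilon+\tilde y}\Big|\le\frac{|x-\tilde x|}\epsilon+\frac{|\tilde x|\,|y-\tilde y|}{\epsilon^2}.\tag{5}$$

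### B.1 Proof of Lemma 1

Let $D$ be the drift in the statement, and assume $D\ne0$. Put $\sigma=\min\{1,\mu,\sqrt C/2\}$, $\beta_0=0$ and
$$L_j(\beta)=h_j\beta+\frac\sigma n\sqrt{1+\beta^2}.$$
These convex losses satisfy Assumption 1, and $L=\sigma\sqrt{1+\beta^2}$. Let $e_t=L'(\beta_t)$ and $\mathcal E_T=\frac1T\sum_{t<T}\mathbb Ee_t^2$. The tracks are
$$\hat g^{(t)}=\langle c^{(t)},h\rangle+\bar c^{(t)}e_t,\qquad\check g^{(t)}=\langle c'^{(t)},h\rangle+\bar c'^{(t)}e_t,$$
and the weights of iteration $t$ are independent of $e_t$.

Let $m_t^0,s_t^0,u_t^0$ be computed from the same weights with the terms in $e_t$ omitted. Then $\|m_t^0\|_{L^2}\le K$, and $\mathbb Eu_t^0\to D$ by bounded convergence.

Adam's averaging coefficients sum to one and are at most $\rho_1^r$ and $\rho_2^r$, respectively. Jensen's inequality and the triangle inequality in weighted $\ell_2$ give
$$\mathbb E(m_t-m_t^0)^2\le K^2\sum_{r\le t}\rho_1^r\,\mathbb Ee_{t-r}^2,\qquad\mathbb E\Big(\sqrt{s_t}-\sqrt{s_t^0}\Big)^2\le K^2\sum_{r\le t}\rho_2^r\,\mathbb Ee_{t-r}^2.$$
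By (5) and Cauchy–Schwarz,
$$\sum_{t<T}\mathbb E|u_t-u_t^0|\le K_1T\sqrt{\mathcal E_T},\qquad K_1=\frac K{\epsilon\sqrt{1-\rho_1}}+\frac{K^2}{\epsilon^2\sqrt{1-\rho_2}}.$$

Suppose that $T$ is large and $\mathcal E_T\le D^2/(8K_1)^2$. Since $\beta_t=-\gamma\sum_{r<t}u_r$, every $t\in[T/2,T)$ satisfies
$$|\mathbb E\beta_t|\ge\sqrt T\,|D|\big(\tfrac12-\tfrac18-o(1)\big)\ge1+\tfrac14\sqrt T\,|D|.$$
Also $\|u_r\|_{L^2}\le2K/\epsilon$, so
$$\mathbb E|\beta_t|\le1+\frac{2K\sqrt T}\epsilon\Pr(|\beta_t|\ge1)^{1/2}.$$
Hence $|\beta_t|\ge1$ with probability at least $\epsilon^2D^2/(8K)^2$. On this event $e_t^2\ge\sigma^2/2$. At least a third of the iterations lie in $[T/2,T)$. Therefore, for every large $T$,
$$\mathcal E_T\ge\frac{D^2}{64}\min\Big\{\frac1{K_1^2},\ \frac{\sigma^2\epsilon^2}{6K^2}\Big\}.\qquad\square$$

### B.2 Proof of Lemma 2

With $M,N$ as in (3),
$$D(zX,zX')=\mathbb E\frac M{\epsilon/z+N}=\int_0^\infty e^{-\epsilon y/z}\,\mathbb E[Me^{-yN}]\,dy.$$
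Uniqueness of Laplace transforms gives $\mathbb E[Me^{-yN}]=0$ for all $y\ge0$. A second application shows that the finite signed measure $\mathbb E[M;N\in\cdot\,]$ vanishes. In particular, $\mathbb E[Me^{-yN^2}]=0$ for all $y\ge0$.

Define the continuous function
$$\psi(y)=\frac{\mathbb E[Xe^{-yX'^2}]}{\mathbb E[e^{-yX'^2}]},\qquad y\ge0.$$
By independence, $\mathbb E[X_re^{-yN^2}]=\psi(\nu_ry)\,\mathbb Ee^{-yN^2}$. Summing over $r$ and rescaling $y$ shows that the absolutely convergent series $\Psi(y)=\sum_r\rho_1^r\psi(\rho_2^ry)$ vanishes for all $y\ge0$. Consequently,
$$\psi(y)=\Psi(y)-\rho_1\Psi(\rho_2y)=0.$$
Uniqueness of Laplace transforms now gives $\mathbb E[X;X'^2\in\cdot\,]=0$. $\square$

### B.3 Proof of Theorem 1

**(a)** Apply Lemma 1 to all small positive multiples of $h$, and then apply Lemma 2.

**(b)** We first find $\alpha>0$ such that, for $\|h\|_\infty\le\sqrt C$ and $S=\sum_jh_j$,
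$$S\cdot D(\langle c,h\rangle,\langle c',h\rangle)\ge\alpha S^2.\tag{6}$$

In case 1, condition on all copies of $c'$ in (3). This gives $D=S\,\mathbb E[1/(\epsilon+N)]$. Since $N$ is bounded uniformly in $h$, (6) follows.

In case 2, write $X=\langle c,h\rangle=W+S\bar c$, where $W=\langle c,h-S\mathbf 1/n\rangle$. By (4), $W$ is symmetric. Let $B$ bound $|X|$ and $|W|$ uniformly in $h$. Condition on all copies except the $r$th. Then $X_r/(\epsilon+N)=f(X_r)$, where
$$f(x)=\frac x{\epsilon+\lambda\sqrt{\nu_rx^2+R}}$$
for a constant $R\in[0,(1-\nu_r)B^2]$. This function is odd, and $f'\ge\epsilon/(\epsilon+\lambda B)^2$ on $[-B,B]$. Since $\mathbb Ef(W)=0$ and $\bar c\ge0$,
$$S\,\mathbb Ef(X)=S\,\mathbb E[f(W+S\bar c)-f(W)]\ge\frac{\epsilon\,\mathbb E\bar c}{(\epsilon+\lambda B)^2}\,S^2.$$
Averaging with the weights $\kappa_r$ proves (6).

Let $F(\beta)\in\mathbb R^l$ be the coordinatewise drift for the partition gradients at $\beta$. By (6), $\langle\nabla L,F\rangle\ge\alpha\|\nabla L\|_2^2$.

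Both tracks are bounded, so $u_t=O(1)$ and $\|\beta_t-\beta_{t'}\|_2=O(\gamma|t-t'|)$. Choose a positive integer $\tau=O(\log T)$ with $\max\{\rho_1,\rho_2\}^\tau\le1/T$. For $t\ge\tau$, let $\tilde u_t$ be the coordinatewise ratio $M/(\epsilon+N)$ formed from the partition gradients at $\beta_{t-\tau}$. In this ratio, use the weights of iteration $t-r$ for $r\le\tau$, and fresh independent copies for $r>\tau$. All these weights are independent of $\beta_{t-\tau}$, so
$$\mathbb E[\tilde u_t\mid\beta_{t-\tau}]=F(\beta_{t-\tau}).$$

Freezing the recent gradients changes $m_t$ and $\sqrt{s_t}$ by $O(\gamma\tau)$. Replacing the older terms and removing the factors $1-\rho_1^{t+1}$ and $1-\rho_2^{t+1}$ changes them by $O(T^{-1/2})$. By (5), $\|u_t-\tilde u_t\|_2=O(\gamma\tau)$. As $\nabla L$ is bounded and Lipschitz,
$$\mathbb E\langle\nabla L(\beta_t),u_t\rangle\ge\alpha\,\mathbb E\|\nabla L(\beta_t)\|_2^2-O(\gamma\tau).$$
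Smoothness then gives
$$\mathbb EL(\beta_{t+1})\le\mathbb EL(\beta_t)-\alpha\gamma\,\mathbb E\|\nabla L(\beta_t)\|_2^2+O(\gamma^2\tau).$$
Sum over $\tau\le t<T$, use that $L$ is bounded below, and divide by $\alpha\gamma T$. The first $\tau$ iterations contribute $O(\tau/T)$ to the average, so the total is $O(\tau/\sqrt T)$. $\square$

### B.4 Proof of Theorem 2

The following lemma makes precise how a missing majority reveals the sign in (4).

**Lemma 3.** *Let $(U_r,U'_r)_{r\ge0}$ be real random variables, bounded in $L^2$, such that*
$$\mathbb E\big[\langle\omega,U\rangle\,\big|\,|\langle\omega,U'\rangle|\big]=0$$
*for every finitely supported $\omega$. Suppose that $U'_r=-1$ on $B_r$ for $r\ge1$, where the events $B_r$ are independent and have probability at least $1/2+\eta$, with $\eta>0$. Then $\mathbb E[U_0\mid U'_0]=0$.*

*Proof.* Restrict to the coordinates $0,\dots,m$. The hypothesis implies $\mathbb E[\langle\omega,U\rangle\cos\langle\omega,U'\rangle]=0$. By Fourier inversion, every odd $\phi\in C_c^\infty(\mathbb R^{m+1})$ is an integral of the functions $y\mapsto\sin\langle\omega,y\rangle$ against a Schwartz function of $\omega$. Fubini's theorem gives
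$$\mathbb E\langle\nabla\phi(U'),U\rangle=0.\tag{7}$$
Multiplying by even cutoffs and using dominated convergence extends (7) to every odd, bounded, smooth $\phi$ with bounded gradient.

Choose an odd smooth $\chi:\mathbb R\to[-1,1]$ that equals $1$ on $[\eta,\infty)$. For an even $\Phi\in C_c^\infty(\mathbb R)$, put
$$\Theta(y)=\frac1m\sum_{r=1}^m\chi(-y_r),\qquad\phi(y)=\chi(\Theta(y))\,\Phi(y_0).$$
This $\phi$ is odd. With $\Theta=\Theta(U')$,
$$\langle\nabla\phi(U'),U\rangle=\chi(\Theta)\Phi'(U'_0)U_0-\chi'(\Theta)\Phi(U'_0)\,\frac1m\sum_{r=1}^m\chi'(-U'_r)U_r.$$
The right side is bounded in $L^2$ uniformly in $m$.

If at least $(1+\eta)m/2$ of the events $B_1,\dots,B_m$ occur, then $\Theta\ge\eta$, and the right side equals $\Phi'(U'_0)U_0$. By Chebyshev's inequality, this has probability tending to one. Letting $m\to\infty$ in (7), and bounding the remaining event by Cauchy–Schwarz, gives $\mathbb E[U_0\Phi'(U'_0)]=0$.

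Every odd $f\in C_c^\infty(\mathbb R)$ has the form $\Phi'$. For even $f$, the identity $\mathbb E[U_0f(U'_0)]=0$ follows from the hypothesis. It therefore holds for all $f\in C_c^\infty(\mathbb R)$, which proves the lemma. $\square$

We now prove the theorem in four steps.

**Step 1: Private partitions.** Let $P_i$ be the set of private partitions of worker $i$, and let $x_i=|P_i|/n$. Counting holders gives $\sum_ix_i\ge2-d$. For workers with $x_i>0$, put
$$Z_i=\frac1{|P_i|}\sum_{j\in P_i}c_j-1,$$
and define $Z'_i$ from $c'$ in the same way. Both equal $-1$ when worker $i$ straggles.

Take scalar gradients that equal $\pm\sqrt C$ on each $P_i$ and vanish elsewhere. They show that $\mathbb E(\sum_i\pm x_iZ_i)^2\le V$ for every choice of signs. Averaging over the signs, or choosing the signs of $\mathbb EZ_i$, gives the first two bounds below. Equal gradients give the third:
$$\sum_ix_i^2\,\mathbb EZ_i^2\le V,\qquad\sum_ix_i|\mathbb EZ_i|\le\sqrt V,\qquad\mathbb E(\bar c-1)^2\le V.\tag{8}$$
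The same bounds hold with primes.

Since $1+Z_i$ vanishes with probability at least $p_i$, Cauchy–Schwarz gives $\operatorname{Var}Z_i\ge\delta_i(1+\mathbb EZ_i)^2$. By (8) and Cauchy–Schwarz again,
$$\sqrt{V\Delta}\ge\sum_ix_i|1+\mathbb EZ_i|\ge2-d-\sqrt V.$$
As $\eta k\le\Delta\le\Gamma$, each of $1/V$ and $1/V'$ is at most $(1+o(1))\Delta$. This single-track argument is standard in survey sampling; compare [15].

Suppose now that the theorem fails. Along a subsequence,
$$1/V+1/V'\ge(1+\eta_1)\Gamma\tag{9}$$
for some $\eta_1>0$. By the single-track bound, each reciprocal is eventually at least $\eta_1\Gamma/2$. Hence $V+V'\le K/k$ for a constant $K$.

**Step 2: Regular workers.** Fix $\zeta\in(0,1/3)$ with $(1-3\zeta)^{-2}<1+\eta_1$. Call worker $i$ *regular* if
$$x_i\ge\frac\zeta k,\qquad x_i\,\mathbb E(Z_i^2+Z_i'^2)\le\frac K{\zeta k},\qquad|\mathbb EZ_i|+|\mathbb EZ'_i|\le\frac2\zeta\sqrt{\frac Kk}.$$
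The workers violating the first condition have total $x$-weight at most $\zeta$. The same holds for each of the other conditions, by (8) and Markov's inequality. So the regular workers have total weight at least $1-3\zeta-o(1)$.

Uniformly over regular workers, $Z_i$ and $Z'_i$ have second moments at most $K/\zeta^2$ and means tending to zero. Moreover $x_i=O(1/k)$, because $\mathbb EZ_i^2\ge p_i\ge\eta$.

Put $J_i=1/\mathbb EZ_i^2+1/\mathbb EZ_i'^2$ and $\vartheta=V'/(V+V')$. By (8),
$$\Big(\frac1V+\frac1{V'}\Big)^{-1}=\vartheta^2V+(1-\vartheta)^2V'\ge\sum_ix_i^2\big(\vartheta^2\mathbb EZ_i^2+(1-\vartheta)^2\mathbb EZ_i'^2\big)\ge\sum_i\frac{x_i^2}{J_i}.$$
Thus every nonempty set $\mathcal R$ of regular workers satisfies
$$\frac1V+\frac1{V'}\le\frac{\sum_{i\in\mathcal R}J_i}{(\sum_{i\in\mathcal R}x_i)^2}.\tag{10}$$

**Step 3: Bounds for one worker.** We claim that, uniformly over regular workers $i$:

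- **(A)** $J_i\le p_i^{-1}+o(1)$.
- **(B)** If the number of regular workers with probability above $1/2$ tends to infinity, then $J_i\le\delta_i^{-1}+o(1)$.

If a claim fails, choose along a subsequence a regular worker $i_0$ that violates it by a fixed amount. For (B), also choose further distinct regular workers $i_1,i_2,\dots$ with probabilities above $1/2$. Each $i_r$ is defined for all large $k$. For (A), use only the index $r=0$.

By tightness and a diagonal argument, we may assume that $(Z_{i_r},Z'_{i_r},1-\mathbb I_{i_r})_r$ converges in finite-dimensional distributions to some $(U_r,U'_r,1_{B_r})_r$. The events $B_r$ are independent, $\Pr(B_r)=\lim p_{i_r}$, and $U_r=U'_r=-1$ on $B_r$. By uniform integrability, $U_r$ and $U'_r$ have mean zero. By Fatou's lemma they are bounded in $L^2$, and
$$\limsup J_{i_0}\le J:=1/\mathbb EU_0^2+1/\mathbb EU_0'^2.$$

For finitely supported $\omega$ with $\|\omega\|_1\le\sqrt C/2$, set
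$$h=\sum_r\omega_r\Big(\frac{\mathbf 1_{P_{i_r}}}{|P_{i_r}|}-\frac{\mathbf 1}n\Big).$$
Then $\sum_jh_j=0$, $\|h\|_\infty\le\sqrt C/2$, and $\langle c,h\rangle=\sum_r\omega_r(Z_{i_r}+1-\bar c)$. By (8), $\bar c$ and $\bar c'$ tend to $1$ in $L^2$. So the pair $(\langle c,h\rangle,\langle c',h\rangle)$ is bounded in $L^2$ and converges in law to $(\langle\omega,U\rangle,\langle\omega,U'\rangle)$. Its drift tends to zero, by Lemma 1 and the assumption $\mathcal E\to0$.

The drift passes to this limit. Indeed, by (5), truncating the sums in (3) to $r<R$ changes $D(X,X')$ by at most
$$\rho_1^R\|X\|_{L^2}/\epsilon+\rho_2^{R/2}\|X\|_{L^2}\|X'\|_{L^2}/\epsilon^2.$$
The truncated ratio is a continuous function of finitely many independent copies and is bounded in $L^2$, so its expectation converges.

We conclude that $D(\langle\omega,U\rangle,\langle\omega,U'\rangle)=0$ for all small finitely supported $\omega$. By Lemma 2, the conditional expectation hypothesis of Lemma 3 holds for every finitely supported $\omega$.

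Put $p=\Pr(B_0)$. For (A), the variables $U_0$ and $|U'_0|$ are orthogonal. Their inner products with $1_{B_0}$ are $-p$ and $p$. Bessel's inequality gives $p^2J\le p$, so $J\le1/p$.

For (B), Lemma 3 shows that $1,U_0,U'_0$ are pairwise orthogonal. Bessel's inequality now gives $p^2+p^2J\le p$, so $J\le(1-p)/p$. In both cases this contradicts the choice of $i_0$.

**Step 4: Conclusion.** Pass to a subsequence on which the number of regular workers with $p_i>1/2$ either tends to infinity or stays bounded.

In the first case, apply (10) and (B) to all regular workers. In the second, the regular workers with $p_i>1/2$ have total weight $O(1/k)$, and we apply (10) and (A) to the remaining regular workers. Either way,
$$\frac1V+\frac1{V'}\le\frac{\Gamma+o(k)}{(1-3\zeta-o(1))^2}.$$
Since $\Gamma\ge\eta k$, this contradicts (9). $\square$

### B.5 Proof of Theorem 3

Suppose that the messages of an interval encoder receive independent weights $\xi_i$ of mean one. The estimate is unbiased, and its error is
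$$\sum_i\operatorname{Var}(\xi_i)\|f_i\|_2^2\le C\sum_i\operatorname{Var}(\xi_i)Y_i^2.\tag{11}$$
Equality holds when all $g_j$ are equal and have norm $\sqrt C$. The load bounds follow from the count of nonzero entries in Section 2.2.

**(a)** Let $\xi_i=\mathbb I_iw_i$ and $\xi'_i=\mathbb I_iv_i$. This pair takes the values
$$(0,0),\qquad\Big(\frac{z_i}{z_i-p_i},0\Big),\qquad\Big(1,\frac1{1-z_i}\Big)$$
with probabilities $p_i$, $z_i-p_i$ and $1-z_i$. Thus $\mathbb E[\xi_i\mid\xi'_i]=1$ and $\mathbb E\xi'_i=1$. Independence across workers gives $\mathbb E[c\mid c']=\mathbf 1$, so case 1 of Theorem 1(b) applies. Moreover,
$$\operatorname{Var}\xi_i=\Big(\frac1{p_i}-\frac1{z_i}\Big)^{-1}=\frac{\delta_i}\theta,\qquad\operatorname{Var}\xi'_i=\Big(\frac1{z_i}-1\Big)^{-1}=\frac{\delta_i}{1-\theta}.$$
Substituting these values and the lengths in (1) into (11) gives $V$ and $V'$.

**(b)** The weight of group $\ell$ is $0$, $1$ or $2$ with probabilities $Q_\ell$, $1-2Q_\ell$ and $Q_\ell$. Hence $c-\mathbf 1$ has a symmetric law and $c\ge0$, so case 2 of Theorem 1(b) applies. The weight has variance $2Q_\ell$, and (11) gives the error. $\square$

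### B.6 Proof of Theorem 4

By Theorem 1(a), $\langle c,h\rangle$ is symmetric whenever $\sum_jh_j=0$. In particular, $\Pr(c_j-\bar c<0)\le1/2$. This event contains the event that $c_j=0$ and $\bar c>0$. Therefore
$$V\ge\mathbb E(\bar c-1)^2\ge\Pr(\bar c\le0)\ge q_j-\tfrac12.$$
Some partition has at most $\lfloor d\rfloor$ holders, which gives the first assertion.

For the second, the Cramér–Wold theorem shows that $c^\perp=c-\bar c\mathbf 1$ has a symmetric law. We can therefore couple $c$ with a copy $\tilde c$ so that $\tilde c^\perp=-c^\perp$. Then $c+\tilde c=W\mathbf 1$, where $W$ is the sum of the two averages. Unbiasedness gives $\mathbb EW=2$ and $\|W\|_{L^2}\le2\sqrt{1+V}$.

If both vectors have more than $n/2$ zero entries, they share one, and $W=0$. Let $P$ be the probability that $c$ has at most $n/2$ zero entries. Then $\Pr(W\ne0)\le2P$, and Cauchy–Schwarz gives $1\le2P(1+V)$.

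McDiarmid's inequality [16] states that a function of independent variables, which changes by at most $b_i$ with the $i$th variable, falls $t$ or more below its mean with probability at most $\exp(-2t^2/\sum_ib_i^2)$. Apply it to the number of partitions with no responding holder, with $b_i$ the number of partitions held by worker $i$. The mean is at least $(1/2+\eta)n$, and $\sum_ib_i^2\le bdn$. Hence $P\le\exp(-2\eta^2n/(db))$. $\square$

### B.7 Proof of Theorem 5

**(a)** Fix $h$ with $\sum_jh_j=0$, and put $y_i=w_i\sum_ja_{i,j}h_j$. By Theorem 1(a), $\sum_i\mathbb I_iy_i$ is symmetric. So the entire function
$$z\mapsto\prod_i\big(p_i+(1-p_i)e^{zy_i}\big)$$
is even.

Suppose that some $y_i\ne0$, and choose $i$ with $|y_i|$ largest. The product vanishes at $z_0=(\ln\delta_i+\pi\sqrt{-1})/y_i$, and hence at $-z_0$. For some $i'$ and some odd integer $m$, we get
$$-\frac{y_{i'}}{y_i}\big(\ln\delta_i+\pi\sqrt{-1}\big)=\ln\delta_{i'}+m\pi\sqrt{-1}.$$
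The imaginary parts and the choice of $i$ force $y_{i'}=\pm y_i$. If $y_{i'}=y_i$, the real parts give $p_i+p_{i'}=1$. If $y_{i'}=-y_i$, then $i'\ne i$ and $p_{i'}=p_i$. Both possibilities are excluded.

Thus $y_i=0$ for every $i$ and every such $h$, so each row $(w_ia_{i,j})_j$ is constant. At most $\lfloor d\rfloor$ of these rows are nonzero. Write their values as $t_i/(1-p_i)$. Unbiasedness gives $\sum_it_i=1$, and so
$$V\ge\operatorname{Var}\bar c=\sum_i\delta_it_i^2\ge\Big(\sum_{i\le\lfloor d\rfloor}\delta_i^{-1}\Big)^{-1}.$$

**(b)** Suppose that distinct workers $i,i'$ have private partitions $j,j'$. Take $h_j=1$, $h_{j'}=-1$ and all other entries zero. Then
$$\langle c,h\rangle=\frac{\mathbb I_i}{1-p_i}-\frac{\mathbb I_{i'}}{1-p_{i'}},\qquad\langle c',h\rangle=y\,\mathbb I_i-y'\,\mathbb I_{i'}$$
for some nonzero $y,y'$.

The patterns $(\mathbb I_i,\mathbb I_{i'})=(1,0),(0,1),(1,1)$ contribute $p_{i'}$, $-p_i$ and $p_i-p_{i'}$ to $\mathbb E\langle c,h\rangle$, and the pattern $(0,0)$ contributes nothing. No nonempty proper subset of these three numbers sums to zero. By (4), the three patterns must give the same value of $|\langle c',h\rangle|$. This means $|y|=|y'|=|y-y'|$, which is impossible for nonzero reals.

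Hence at most one worker has private partitions, and at most $b$ partitions are private. It follows that $dn\ge2n-b$. $\square$
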